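\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}

\title[Equidistribution of minimal hypersurfaces]{Equidistribution of minimal hypersurfaces and concentration of measure under nonnegative Ricci curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $M$ be a closed $n$-manifold with $\Ric_M\geq n-1$. We prove that the normalized area measure of \emph{every} closed minimal hypersurface of $M$ lies within Wasserstein distance $1/\sqrt n$ of the normalized volume of $M$. This follows from a sharp inequality: the Poincar\'e inequality of Lichnerowicz remains true, with the same constant, when the mean over $M$ is replaced by the mean over any minimal hypersurface, or any stationary varifold of codimension one. We deduce Gaussian concentration for the ambient distance, and exponentially large exit times, on the hypersurface itself.

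If only $\Ric_M\geq0$ and $n\geq3$, and singular hypersurfaces are allowed, the largest Wasserstein distance from a minimal hypersurface to the volume is $\lambda_1(M)^{-1/2}$ up to universal constants. Thus a sequence of such manifolds is a L\'evy family if and only if all its minimal hypersurfaces equidistribute, if and only if the mean exit times from the tubes around them diverge in measure. Equidistribution extends to codimension $o(n)$ when the sectional curvature is at least $1$. Under the Ricci bound alone it fails in codimension two.
\end{abstract}
\maketitle

\section{Introduction}

Let $\{X_t\}$ be the Brownian motion, with generator $\Delta$, of a closed Riemannian manifold $M$. For a closed set $T\subset M$ put
\[
\tau_T=\inf\{t\geq0\colon X_t\notin T\},\qquad E_T(x)=\mathbb E_x(\tau_T)\in[0,\infty].
\]
The function $E_T$ is the mean exit time from $T$. We are interested in the tubes $T_\delta(A)=\{x\colon\dist_M(x,A)\leq\delta\}$. Bessa, Gimeno and Palmer \cite{BGP} considered a closed embedded minimal hypersurface $\Sigma$ of an $n$-manifold with $\Ric_M\geq n-1$. For $\delta$ below the focal distance they compared $E_{T_\delta(\Sigma)}$ with the mean exit time from an equatorial tube in $\Sp^n$, which diverges with $n$. This is a stochastic form of the \emph{fat equator} effect: almost all the volume of a sphere of large dimension is near any given equator \cite{MS}. For minimal submanifolds of spheres, the volume of tubes and their exit times were studied further in \cite{GP26,GT}, and it was shown in \cite{GP24} that most of the area lies in any given equatorial band.

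These results place the volume of $M$ near $\Sigma$. They leave two questions open. Is the area of $\Sigma$ actually distributed like the volume of $M$? And in which manifolds do such phenomena occur? In this article we answer the first question when $\Ric_M\geq n-1$, and the second among all closed manifolds with $\Ric_M\geq0$.

Throughout, $(M,g)$ is closed and connected, of dimension $n\geq2$, and $\mu$ is its volume measure normalized to have mass one. We write $\mu(f)=\int f\,d\mu$, and $\|\cdot\|$ for the norm of $L^2(\mu)$. A \emph{generalized minimal hypersurface} $\Sigma$ is a nonzero stationary $(n-1)$-varifold (see Section \ref{sec:pot}); we use the same letter for its support. This includes all closed immersed minimal hypersurfaces, one-sided or two-sided, and the singular ones produced by min-max theory. We denote by $\sigma$ the area measure of $\Sigma$, normalized to be a probability measure on $M$. The Wasserstein distance $W_p(\sigma,\mu)$ is the least $L^p(\pi)$ norm of $\dist_M(x,y)$ over all probability measures $\pi$ on $M\times M$ with marginals $\sigma$ and $\mu$.

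Our first result has no hypothesis on the area, index, topology or focal distance of $\Sigma$.

\begin{theorem}\label{thmA}
Let $M$ be a closed $n$-manifold with $\Ric_M\geq n-1$ and let $\Sigma$ be a generalized minimal hypersurface. Then every Lipschitz function $f$ on $M$ satisfies
\begin{equation}\label{main}
\int_M\big(f-\sigma(f)\big)^2\,d\mu\leq\frac1n\int_M|\nabla f|^2\,d\mu .
\end{equation}
Consequently
\[
W_1(\sigma,\mu)\leq\frac1{\sqrt n},\qquad W_2(\sigma,\mu)\leq\frac2{\sqrt n}.
\]
Suppose moreover that $n\geq3$, that $\Sigma$ is a smooth closed embedded hypersurface of multiplicity one, and that equality holds in \eqref{main} for a nonconstant $f$. Then either $M=\Sp^n$ and $f$ is the restriction of an affine function, or $(M,\Sigma)$ is isometric to $(\Sp^n,\Sp^{n-1})$ or to $(\mathbb{RP}^n,\mathbb{RP}^{n-1})$.
\end{theorem}

All these cases occur; in the last two one takes $f=|x_{n+1}|$. The left side of \eqref{main} equals $\|f-\mu(f)\|^2+(\mu(f)-\sigma(f))^2$. So \eqref{main} contains the estimate $\lambda_1(M)\geq n$ of Lichnerowicz and, for $f$ vanishing on $\Sigma$, Reilly's estimate \cite{Reilly} for the Dirichlet eigenvalue of $M\setminus\Sigma$. The rate $n^{-1/2}$ is optimal, since for the equator $W_1\geq\mu(|x_{n+1}|)\sim\sqrt{2/(\pi n)}$.

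Marques, Neves and Song \cite{MNS} proved that a generic metric in dimension $3\leq n\leq7$ admits \emph{some} sequence of minimal hypersurfaces which equidistributes on average. Theorem \ref{thmA} concerns a different limit: as the dimension grows, \emph{each} minimal hypersurface equidistributes, for every metric with $\Ric_M\geq n-1$. In particular the hypersurface inherits the concentration properties of $M$.

\begin{cor}\label{corA}
Let $M$ be a closed $n$-manifold with $\Ric_M\geq n-1$. Let each of $\nu,\nu'$ be either $\mu$ or the normalized area measure of a generalized minimal hypersurface.
\begin{itemize}
\item[i)] For every $1$-Lipschitz function $f$ on $M$ and every $r\geq0$,
\[
\nu\big(\{f\geq\mu(f)+n^{-1/2}+r\}\big)\leq e^{-nr^2/4}.
\]
\item[ii)] Let $A\subset M$ be a closed set with $\nu'(A)\geq1/2$, let $\delta\geq5/\sqrt n$ and put $\eta=e^{-(\delta\sqrt n-5)^2/4}$. Then $\nu(T_\delta(A))\geq1-\eta$. If $\nu$ is the normalized volume of $N$, where $N$ is $M$ or a closed immersed minimal hypersurface, then the intrinsic Brownian motion of $N$, started with law $\nu$, satisfies
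\[
\mathbb P_\nu\big(\tau_{T_\delta(A)}\leq t\big)\leq e\,(1+nt)\,\eta\qquad\text{for all }t>0 .
\]
\end{itemize}
\end{cor}

For fixed $\delta$, the $k^{\rm th}$ exit moment averaged over $\nu$ is therefore at least $e^{k(\delta^2/4-o(1))n}$. Taking $N=M$, we see that \emph{any half} of a minimal hypersurface is as fat as in the equator effect. Taking $A$ to be a second minimal hypersurface, we get a quantitative form of Frankel's theorem \cite{Frankel}: the Brownian motion of one minimal hypersurface stays near any other for an exponentially long time.

Our second main result identifies the scale of equidistribution under nonnegative Ricci curvature. Its constants do not depend on the dimension.

\begin{theorem}\label{thmB}
Let $M$ be a closed $n$-manifold with $\Ric_M\geq0$ and first nonzero eigenvalue $\lambda_1$.
\begin{itemize}
\item[i)] For every generalized minimal hypersurface and every Lipschitz $f$,
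\[
\int_M\big(f-\sigma(f)\big)^2d\mu\leq\frac{100}{\lambda_1}\int_M|\nabla f|^2d\mu .
\]
Consequently $W_1(\sigma,\mu)\leq10/\sqrt{\lambda_1}$ and $W_2(\sigma,\mu)\leq20/\sqrt{\lambda_1}$.
\item[ii)] If $n\geq3$, there is a minimal hypersurface $\Sigma_0$, smooth and embedded outside a closed set of dimension at most $n-8$, such that
\[
\mu\big(T_\delta(\Sigma_0)\big)\leq4\delta\sqrt{\lambda_1}\quad\text{for all }\delta>0,
\qquad W_1(\sigma_0,\mu)\geq\frac1{8\sqrt{\lambda_1}} .
\]
\end{itemize}
\end{theorem}

For example, the torus $\mathbb R^n/\mathbb Z^n$ has diameter $\sqrt n/2$, but all its minimal hypersurfaces satisfy $W_1(\sigma,\mu)<2$.

A sequence $\{M_j\}$ is a \emph{L\'evy family} if $\mu_j(T_\delta(A_j))\to1$ for every $\delta>0$ whenever $\mu_j(A_j)\geq1/2$. Theorem \ref{thmB} shows that the phenomenon found in \cite{BGP} is not just an analogue of concentration of measure: under nonnegative Ricci curvature it is equivalent to it.

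\begin{cor}\label{corB}
Let $\{M_j\}$ be closed manifolds of dimensions at least $3$ with $\Ric\geq0$. Let $\Sigma$ range over the generalized minimal hypersurfaces of $M_j$. The following are equivalent:
\begin{itemize}
\item[a)] $\{M_j\}$ is a L\'evy family;
\item[b)] $\sup_\Sigma W_1(\sigma,\mu_j)\to0$;
\item[c)] $\inf_\Sigma\mu_j(T_\delta(\Sigma))\to1$ for every $\delta>0$;
\item[d)] $\inf_\Sigma\mu_j(\{E_{T_\delta(\Sigma)}\geq t\})\to1$ for all $\delta,t>0$.
\end{itemize}
\end{cor}

The last two results describe what happens in higher codimension.

\begin{theorem}\label{thmC}
Let $M$ be a closed $n$-manifold with sectional curvature $K_M\geq1$. Let $\Sigma$ be a closed immersed minimal submanifold of dimension $m\geq2$ and codimension $k=n-m$, with normalized volume $\sigma$. Then
\[
W_2(\sigma,\mu)\leq\sqrt{\frac k{m-1}},
\]
and for every $1$-Lipschitz function $f$ on $M$ and every $r\geq0$,
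\[
\sigma\Big(\Big\{f\geq\mu(f)+\sqrt{\tfrac k{m-1}}+r\Big\}\Big)\leq e^{-(m-1)r^2/2}.
\]
\end{theorem}

A great sphere $\Sp^m\subset\Sp^n$ has $W_2^2\geq\mu(x_{m+2}^2+\dots+x_{n+1}^2)=k/(n+1)$. So $k=o(n)$ is exactly the range in which equidistribution is forced, and in this range the bound is asymptotically sharp. The sectional curvature cannot be replaced by the Ricci curvature.

\begin{theorem}\label{thmD}
For all large $n$ there is a smooth metric on $\Sp^2\times\Sp^{n-2}$ with $\Ric\geq n-1$, and a closed embedded totally geodesic submanifold $\Sigma$ of codimension two, such that
\[
\mu\big(T_{1/6}(\Sigma)\big)\leq(3/4)^{n-1},\qquad \sup E_{T_{1/6}(\Sigma)}\leq\frac1{6n}.
\]
\end{theorem}

\begin{remark}
In \cite[Remark 1.6(4)]{GP24} it is asked whether closed minimal submanifolds of spheres satisfy L\'evy's inequality, with exponent $(m-1)r^2/2$, for their intrinsic distance. For immersions this is false, as one sees from high covers of the Clifford hypersurface $\Sp^1\times\Sp^{n-2}$. Theorem \ref{thmC} gives that exponent for the ambient distance, after a shift of order $\sqrt{k/m}$. We do not settle the intrinsic question for embedded hypersurfaces, and we do not claim that the exponent $1/4$ in Corollary \ref{corA} is optimal.
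\end{remark}

\begin{remark}
Theorems \ref{thmA} and \ref{thmB}\,i) rest on Bochner's formula for a solution of $\Delta u=f-a\sigma$. The use of such formulas next to a minimal hypersurface goes back to Reilly \cite{Reilly} and Choi and Wang \cite{CW}. The closest work that we know is that of Deng \cite{Deng}. He applies Bochner's formula to a partial balayage of the area measure, and obtains an $L^2$ Michael--Simon inequality for embedded hypersurfaces when $\Ric\geq0$ and the volume growth is Euclidean. He also notes that his Willmore-type inequality fails in codimension two. Our estimate, Proposition \ref{key}, needs neither embeddedness nor regularity. It uses that the projection onto a hyperplane satisfies the borderline case of the condition of Cordes \cite{Cordes}. The duality that turns it into a Poincar\'e inequality is the classical $L^2$ method, see \cite{KM}. The further ingredient in Theorem \ref{thmB}\,i) is a one-sided interpolation inequality of Landau type along the geodesic flow. Other sources are credited where they are used.
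\end{remark}

\section{Area measures and their potentials}\label{sec:pot}

An $(n-1)$-varifold $\mathcal V$ is a finite Radon measure on the bundle of pairs $(y,\Pi)$, where $\Pi\subset T_yM$ is a hyperplane. It is stationary if
\begin{equation}\label{stat}
\int\Div_\Pi Y\,d\mathcal V=0\qquad\text{for every smooth vector field }Y.
\end{equation}
Here $\Div_\Pi Y=\sum_{i=1}^{n-1}\langle\nabla_{e_i}Y,e_i\rangle$ for an orthonormal basis $\{e_i\}$ of $\Pi$. We normalize $\mathcal V$ to have mass one, so that $\sigma$ is its projection to $M$. We write $\pm\xi$ for the unit normals of $\Pi$.

In this section $C$ denotes constants which may depend on $(M,g)$ but not on $\eps$. They will multiply only terms that tend to zero, and so do not enter our theorems. By the monotonicity formula \cite{Allard},
\begin{equation}\label{mono}
\sigma(B_r(x))\leq Cr^{n-1}\qquad\text{for all }x\in M,\ r>0.
\end{equation}

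\begin{lemma}\label{smooth}
For small $\eps>0$ there are a smooth symmetric $2$-tensor $N_\eps\geq0$ and a smooth probability density $\rho_\eps=\tr N_\eps$ with the following properties. As $\eps\to0$, the measure $\rho_\eps\mu$ converges weakly to $\sigma$, and $N_\eps\mu$ converges weakly to the projection of $(\xi\otimes\xi)\mathcal V$. Moreover $\Theta_\eps=\rho_\eps g-N_\eps$ satisfies
\[
\|\Div\Theta_\eps\|\leq C\sqrt\eps .
\]
\end{lemma}

\begin{proof}
Let $\eps$ be less than half the injectivity radius. Let $P_{yx}\colon T_yM\to T_xM$ be parallel transport along the short geodesic. Fix a smooth $\chi\geq0$ on $[0,\infty)$, supported in $[0,1)$, with $\chi(0)>0$. Put $\kappa(x,y)=c_\eps\chi(\dist(x,y)^2/\eps^2)$ and
\[
N_\eps(x)=\int\kappa(x,y)\,P_{yx}\xi\otimes P_{yx}\xi\,d\mathcal V,\qquad
\rho_\eps(x)=\int\kappa(x,y)\,d\sigma(y),
\]
where $c_\eps$ is chosen so that $\mu(\rho_\eps)=1$. Then $\eps^nc_\eps$ has a positive limit, and $\int\kappa(x,y)\,d\mu(x)\to1$ uniformly in $y$. This gives the weak convergence. By \eqref{mono} we have $\rho_\eps\leq C/\eps$, hence $\|\rho_\eps\|^2\leq C/\eps$. It is thus enough to prove that $|\Div\Theta_\eps|\leq C\eps\rho_\eps$.

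Fix $x$ and a unit vector $e\in T_xM$. Define the vector fields $E_i(z)=P_{yz}e_i$ and $Y(y)=P_{xy}e$. Their covariant derivatives vanish at $y$ and at $x$ respectively. Hence $|\nabla E_i|(x)+|\nabla Y|(y)\leq C\eps$ when $\dist(x,y)\leq\eps$. Since $\Theta_\eps=\int\kappa\sum_iE_i\otimes E_i\,d\mathcal V$,
\[
\langle\Div\Theta_\eps(x),e\rangle=\int\sum_i\langle\nabla_x\kappa,E_i(x)\rangle\langle E_i(x),e\rangle\,d\mathcal V+O(\eps\rho_\eps(x)).
\]
As $\kappa$ is a function of the distance, $\nabla_x\kappa=-P_{yx}\nabla_y\kappa$. So the integrand equals
\[
-\sum_i\langle\nabla_y\kappa,e_i\rangle\langle e_i,Y(y)\rangle=-\Div_\Pi\big(\kappa(x,\cdot)Y\big)+\kappa\Div_\Pi Y.
\]
The first term integrates to zero by \eqref{stat}, and the second contributes $O(\eps\rho_\eps(x))$.
\end{proof}

The Hessian of a potential of $\sigma$ is not square integrable, because it has a singular part in the direction $\xi\otimes\xi$. The next proposition says that what remains after removing this part obeys the usual Bochner inequality.

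\begin{prop}\label{key}
Let $f$ be Lipschitz and put $a=\mu(f)$. Let $u_\eps\in C^2(M)$ be the solution of
\[
\Delta u_\eps=f-a\rho_\eps,\qquad\mu(u_\eps)=0,
\]
and let $S_\eps=\nabla^2u_\eps+aN_\eps$. Then $\tr S_\eps=f$ and
\begin{equation}\label{keyineq}
\|S_\eps\|^2+\int_M\Ric(\nabla u_\eps,\nabla u_\eps)\,d\mu\leq\|f\|^2+C|a|\sqrt\eps\,\|\nabla u_\eps\|.
\end{equation}
\end{prop}

\begin{proof}
We omit the index $\eps$. We have $\langle N,\nabla^2u\rangle=\rho\Delta u-\langle\Theta,\nabla^2u\rangle$ and $f^2=(\Delta u)^2+2a\rho\Delta u+a^2\rho^2$. Therefore
\[
|S|^2=|\nabla^2u|^2-(\Delta u)^2+f^2-a^2\big(\rho^2-|N|^2\big)-2a\langle\Theta,\nabla^2u\rangle .
\]
Since $N\geq0$, we have $|N|\leq\tr N=\rho$. This is the step that needs codimension one. Now integrate. Bochner's formula gives
\[
\int_M\big(|\nabla^2u|^2-(\Delta u)^2\big)d\mu=-\int_M\Ric(\nabla u,\nabla u)\,d\mu ,
\]
and $\big|\int\langle\Theta,\nabla^2u\rangle d\mu\big|=\big|\int\langle\Div\Theta,\nabla u\rangle d\mu\big|\leq C\sqrt\eps\,\|\nabla u\|$ by Lemma \ref{smooth}.
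\end{proof}

We also need two known facts, whose short proofs we include. The bound on $W_2$ in the first is due to Peyre \cite{Peyre}. The second is a standard capacity estimate.

\begin{lemma}\label{wass}
If $|\mu(f)-\sigma(f)|\leq b\,\|\nabla f\|$ for all Lipschitz $f$, then $W_1(\sigma,\mu)\leq b$ and $W_2(\sigma,\mu)\leq2b$.
\end{lemma}

\begin{proof}
We use Kantorovich duality \cite{Villani}, from which the first bound is immediate. For the second, let $f_t(x)=\min_y\{f(y)+\dist(x,y)^2/2t\}$. Then $f_t\leq f$, and $\partial_tf_t=-|\nabla f_t|^2/2$ almost everywhere. The nonincreasing function $I(t)=\mu(f_t)-\sigma(f)$ satisfies $I(t)\leq\mu(f_t)-\sigma(f_t)\leq b\|\nabla f_t\|$. If $I(1)>0$, then $I'\leq-I^2/2b^2$ almost everywhere on $(0,1)$, and so $I(1)\leq2b^2$. Finally, $W_2^2/2$ is the supremum of $I(1)$ over all Lipschitz $f$.
\end{proof}

\begin{lemma}\label{cap}
Let $N$ be a closed Riemannian manifold with normalized volume $\nu$, and let $T\subset N$ be closed. If $\zeta\geq0$ is Lipschitz and $\zeta\geq1$ outside $T$, then for all $t>0$
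\[
\mathbb P_\nu(\tau_T\leq t)\leq e\int_N\big(\zeta^2+t|\nabla\zeta|^2\big)d\nu .
\]
\end{lemma}

\begin{proof}
Call the integral $Q(\zeta)$. Given $0<s<1$, choose a compact set $U$ with smooth boundary such that $\{\zeta\geq1\}\subset U\subset\{\zeta>s\}$. Let $\tau\leq\tau_T$ be the hitting time of $U$, and let $v(x)=\mathbb E_x(e^{-\tau/t})$. Then $v\geq e^{-1}\mathbb P_x(\tau_T\leq t)$. Also $v=1$ on $U$ and $t\Delta v=v$ outside $U$, so $v$ minimizes $Q$ among the functions equal to $1$ on $U$. Testing the equation with $1-v$ gives $\nu(v)=Q(v)$. Hence $\nu(v)\leq Q(\min\{1,\zeta/s\})\leq s^{-2}Q(\zeta)$. Let $s\to1$.
\end{proof}

\section{Proof of Theorem \ref{thmA}}

Subtracting a constant, we assume that $\sigma(f)=0$. We use the notation of Proposition \ref{key}. Since $|S_\eps|^2=|S_\eps-\frac fng|^2+f^2/n$, inequality \eqref{keyineq} and the curvature bound give
\begin{equation}\label{deficit}
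\Big\|S_\eps-\frac fng\Big\|^2+(n-1)\|\nabla u_\eps\|^2\leq\frac{n-1}n\|f\|^2+C|a|\sqrt\eps\,\|\nabla u_\eps\|.
\end{equation}
Hence $\|\nabla u_\eps\|$ is bounded, and $\limsup_{\eps\to0}\|\nabla u_\eps\|\leq\|f\|/\sqrt n$. Multiplying the equation for $u_\eps$ by $f$ and integrating,
\[
\|f\|^2-a\,\mu(f\rho_\eps)=-\int_M\langle\nabla f,\nabla u_\eps\rangle\,d\mu\leq\|\nabla f\|\,\|\nabla u_\eps\|.
\]
As $\mu(f\rho_\eps)\to\sigma(f)=0$, we obtain $\|f\|^2\leq\|\nabla f\|\,\|f\|/\sqrt n$. This is \eqref{main}. The Wasserstein bounds follow from Lemma \ref{wass}.

Now let $n\geq3$, let $\Sigma$ be smooth and embedded, and suppose that equality holds for a nonconstant $f$ with $\sigma(f)=0$. The nonnegative quadratic form $w\mapsto\|\nabla w\|^2-n\|w-\sigma(w)\|^2$ vanishes at $f$. Therefore, in the sense of distributions with respect to $\mu$,
\[
\Delta f+nf=na\,\sigma .
\]
It follows that $u_\eps$ converges weakly in $H^1$ to $(a-f)/n$. Thus
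\[
\liminf_{\eps\to0}\|\nabla u_\eps\|^2\geq\|\nabla f\|^2/n^2=\|f\|^2/n,
\]
and \eqref{deficit} forces $S_\eps\to\frac fng$ in $L^2$. Passing to the limit in the definition of $S_\eps$,
\begin{equation}\label{obata}
\nabla^2f+fg=na\,(\xi\otimes\xi)\,\sigma .
\end{equation}
If $a=0$, Obata's theorem \cite{Obata} says that $M=\Sp^n$ and that $f$ is linear.

Suppose that $a\neq0$. Outside $\Sigma$ the function $f$ is smooth and $\nabla^2f=-fg$. In local Fermi coordinates $(y,s)$ about $\Sigma$ we then have $\partial_s^2f=-f$ for $s\neq0$. Since $f$ is continuous,
\[
f=\alpha(y)\cos s+\beta_\pm(y)\sin s\qquad\text{for }\pm s\geq0,
\]
with $\alpha$ and $\beta_\pm$ smooth. By \eqref{obata} the jump $\beta_+-\beta_-$ does not vanish. Restricting the equation $\nabla^2f=-fg$ to $T\Sigma$ from each side gives
\[
\nabla^2_\Sigma\alpha-\beta_\pm\langle\mathrm{II},\xi\rangle=-\alpha\,g|_\Sigma ,
\]
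where $\mathrm{II}$ is the second fundamental form. Hence $\mathrm{II}=0$ and $\nabla_\Sigma^2\alpha=-\alpha\,g|_\Sigma$.

Cut $M$ along $\Sigma$ to obtain a compact manifold $\Omega$ with totally geodesic boundary. By Frankel's argument \cite{Frankel}, $\Sigma$ is connected and each component of $\Omega$ has connected boundary. As $\partial\Omega$ is a double cover of $\Sigma$, its components are isometric to each other. We claim that they are unit spheres. If $\alpha\not\equiv0$, this is Obata's theorem in dimension $n-1\geq2$. If $\alpha\equiv0$, then $f$ is a Dirichlet eigenfunction with eigenvalue $n$ on some component of $\Omega$. That component is a hemisphere, by the equality case of Reilly's estimate \cite{Reilly}, and the claim follows again.

Hang and Wang \cite{HW} proved that a compact $n$-manifold with $\Ric\geq n-1$, whose boundary is convex and isometric to the unit sphere $\Sp^{n-1}$, is a hemisphere. So every component of $\Omega$ is a hemisphere. If there are two, they are glued by an isometry and $(M,\Sigma)=(\Sp^n,\Sp^{n-1})$. If there is one, its boundary is identified by an isometric involution without fixed points, which must be the antipodal map. Then $(M,\Sigma)=(\mathbb{RP}^n,\mathbb{RP}^{n-1})$. \qed

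\subsection{Proof of Corollary \ref{corA}}

The logarithmic Sobolev inequality on $M$ and Herbst's argument \cite[Chapter 5]{BGL} give $\mu(e^{\theta(f-\mu(f))})\leq e^{\theta^2/2n}$ for every $1$-Lipschitz $f$ and every $\theta\geq0$. So $F=e^{\theta(f-\mu(f))}$ satisfies $\|F\|\leq e^{\theta^2/n}$ and $\|\nabla F\|\leq\theta\|F\|$. By \eqref{main}, which also holds with $\mu$ in place of $\sigma$,
\[
\nu(F)\leq\|F\|+\|F-\nu(F)\|\leq\Big(1+\frac\theta{\sqrt n}\Big)e^{\theta^2/n}\leq e^{\theta/\sqrt n+\theta^2/n}.
\]
Markov's inequality with $\theta=nr/2$ proves i).

For ii), let $f=\dist_M(\cdot,A)$. Since $\nu'(\{f=0\})\geq1/2$, part i) applied to $-f$ and $\nu'$ gives
\[
\mu(f)\leq\big(1+2\sqrt{\log2}\big)/\sqrt n\leq3/\sqrt n .
\]
Part i) applied to $f$ and $\nu$ then gives $\nu(\{f\geq\delta-n^{-1/2}\})\leq\eta$, which implies the bound on $\nu(T_\delta(A))$. Finally, apply Lemma \ref{cap} on $N$ to
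\[
\zeta=\min\big\{1,\big(1+\sqrt n\,(f-\delta)\big)_+\big\}.
\]
This function is supported in $\{f\geq\delta-n^{-1/2}\}$, and its intrinsic gradient has norm at most $\sqrt n$. \qed

\section{Proof of Theorem \ref{thmB}}

We begin with the interpolation inequality. It requires only an upper bound on the Hessian, and its constant is universal.

\begin{prop}\label{landau}
Let $M$ be any closed connected Riemannian manifold. Let $u\in C^2(M)$ have mean zero, and let $S$ be a continuous symmetric $2$-tensor with $\nabla^2u\leq S$. Then
\[
\|\nabla u\|^2\leq\frac{32}{\lambda_1}\big(\|\tr S\|^2+2\|S\|^2\big).
\]
\end{prop}

\begin{proof}
Give $TM$ the probability measure that projects to $\mu$ and is the standard Gaussian on each fibre. It is invariant under the geodesic flow and under $v\mapsto-v$. Let $\|\cdot\|_*$ be its $L^2$ norm. The Gaussian moment formulas give
\[
\|\langle\nabla u,v\rangle\|_*=\|\nabla u\|,\qquad
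\|S(v,v)\|_*^2=\|\tr S\|^2+2\|S\|^2=:B^2 .
\]
Let $\gamma_v$ be the geodesic with initial velocity $v$, and put $w(t)=u(\gamma_v(t))$. Then $w''\leq S(\gamma_v',\gamma_v')$. By Taylor's formula, for every $\ell>0$,
\begin{equation}\label{taylor}
\ell\,\big(-w'(0)\big)_+\leq\big(w(0)-w(\ell)\big)_++\int_0^\ell(\ell-t)\,\big|S(\gamma_v'(t),\gamma_v'(t))\big|\,dt .
\end{equation}
The symmetry $v\mapsto-v$ shows that $\|(-w'(0))_+\|_*=\|\nabla u\|/\sqrt2$. The map $v\mapsto-\gamma_v'(\ell)$ preserves the measure and exchanges $w(0)$ with $w(\ell)$, so
\[
\|(w(0)-w(\ell))_+\|_*=\tfrac1{\sqrt2}\|w(0)-w(\ell)\|_*\leq\sqrt2\,\|u\|.
\]
The last term in \eqref{taylor} has norm at most $\ell^2B/2$, by invariance and Minkowski's inequality. Since $\|u\|\leq\|\nabla u\|/\sqrt{\lambda_1}$, we get
\[
\|\nabla u\|\leq\frac2{\ell\sqrt{\lambda_1}}\|\nabla u\|+\frac{\ell B}{\sqrt2}.
\]
Take $\ell=4/\sqrt{\lambda_1}$.
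\end{proof}

To prove i), apply Proposition \ref{key} to the constant function $1$. Then
\[
\Delta u_\eps=1-\rho_\eps,\qquad\nabla^2u_\eps\leq S_\eps,\qquad\tr S_\eps=1,\qquad\|S_\eps\|^2\leq1+C\sqrt\eps\,\|\nabla u_\eps\|,
\]
where we used $N_\eps\geq0$ and $\Ric_M\geq0$. Proposition \ref{landau} gives
\[
\|\nabla u_\eps\|^2\leq\frac{32}{\lambda_1}\big(3+2C\sqrt\eps\,\|\nabla u_\eps\|\big),
\]
so that $\limsup_{\eps\to0}\|\nabla u_\eps\|^2\leq96/\lambda_1$. For Lipschitz $f$ we have $\mu(f)-\mu(f\rho_\eps)=-\int\langle\nabla f,\nabla u_\eps\rangle d\mu$. Letting $\eps\to0$,
\[
\big(\mu(f)-\sigma(f)\big)^2\leq\frac{96}{\lambda_1}\|\nabla f\|^2 .
\]
Adding $\|f-\mu(f)\|^2\leq\|\nabla f\|^2/\lambda_1$ and using Lemma \ref{wass}, we obtain i).

For ii) we need a minimal hypersurface of controlled area. Bounds in terms of the volume, with dimensional constants, were given in \cite{GL,Sab}. Here we need a bound free of the dimension. Let $h$ be Cheeger's constant, the infimum of $\operatorname{Per}(D)/\vol(D)$ over the sets $D$ with $0<\vol(D)\leq\vol(M)/2$. Cheeger's inequality says that $h\leq2\sqrt{\lambda_1}$.

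\begin{prop}\label{width}
If $n\geq3$ and $\Ric_M\geq0$, there is a nonzero stationary integral $(n-1)$-varifold of mass at most $h\vol(M)$, whose support is smooth and embedded outside a closed set of dimension at most $n-8$.
\end{prop}

\begin{proof}
We first bound the level sets of a distance function. This follows Gromov's proof of the L\'evy--Gromov inequality \cite[Appendix C]{Gromov}; a closely related estimate is used in \cite{Buser}.

The infimum $h$ is attained by a set $D$, by compactness in $BV$ and the isoperimetric inequality for small volumes. This set minimizes perimeter for its volume. Hence $\partial D$ is a smooth hypersurface of constant mean curvature outside a closed set of dimension at most $n-8$, and every nearest point of $\partial D$ to a point off $\partial D$ is regular \cite{Gromov,Morgan}.

Let $s$ be the signed distance to $\partial D$, negative in $D$. For a regular point $y$ with outer normal $\xi$, let $J(y,t)$ be the Jacobian of the normal exponential map if $s(\exp_yt\xi)=t$, and zero otherwise. The image of $\vol$ under $s$ has density $L(t)=\int_{\partial D}J(y,t)\,dy$, and $L(0)=\operatorname{Per}(D)=h\vol(D)$. Since $\Ric_M\geq0$, the Riccati equation shows that $\log J(y,\cdot)$ is concave where it is finite. Its derivative at $0$ is a constant $H$. Thus $L(t)\leq L(0)e^{Ht}$. If $H>0$, integration over $t<0$ gives $\vol(D)\leq L(0)/H$. If $H<0$, integration over $t>0$ gives $\vol(M\setminus D)\leq L(0)/|H|$. In both cases $|H|\leq h$.

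By concavity, the derivative of $J$ in the direction of increasing $|t|$ is at most $hJ$ until $J$ vanishes. So $J(y,t)\leq1+h\,|\int_0^tJ(y,r)\,dr|$. Integrating in $y$, and using $\vol(D)\leq\vol(M\setminus D)$,
\begin{equation}\label{level}
L(t)\leq h\vol(D)+h\vol(M\setminus D)=h\vol(M)\qquad\text{for all }t.
\end{equation}

We now use Guaraco's min-max theorem \cite[Theorems A and B]{Guaraco}, in the following form. Let
\[
\mathcal E_\eps(w)=\int_M\Big(\frac\eps2|\nabla w|^2+\frac{(1-w^2)^2}{4\eps}\Big)d\vol .
\]
Let $m_\eps$ be the infimum of $\max\mathcal E_\eps$ over the continuous paths in $H^1(M;[-1,1])$ from $-1$ to $1$. Let $q(t)=\tanh(t/\sqrt2)$, whose one-dimensional energy for $\eps=1$ is $e_0=\int q'^2\,dt$. Then there is a nonzero stationary integral varifold, with the stated regularity, of mass at most $\limsup_{\eps\to0}m_\eps/e_0$.

Consider the path $w_r=q((s+r)/\eps)$, $r\in[-\infty,\infty]$. We have $|\nabla s|=1$ almost everywhere and $q'^2/2=(1-q^2)^2/4$. By \eqref{level},
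\[
\mathcal E_\eps(w_r)=\int_{\mathbb R}\frac1\eps\,q'\Big(\frac{t+r}\eps\Big)^2L(t)\,dt\leq e_0\,h\vol(M).
\]
Hence $m_\eps\leq e_0\,h\vol(M)$, which proves the proposition.
\end{proof}

Let $\Sigma_0$ be this varifold. The Heintze--Karcher inequality \cite{HK}, in the form given for rectifiable stationary varifolds in \cite[Lemma 3.1]{Ding}, says that $\vol(T_\delta(\Sigma_0))\leq2\delta\,\mathcal H^{n-1}(\Sigma_0)$ when $\Ric_M\geq0$. Hence
\[
\mu(T_\delta(\Sigma_0))\leq2\delta h\leq4\delta\sqrt{\lambda_1}.
\]
The function $\dist(\cdot,\Sigma_0)$ is $1$-Lipschitz and has $\sigma_0$-mean zero. Therefore
\[
W_1(\sigma_0,\mu)\geq\int_0^\infty\big(1-\mu(T_\delta(\Sigma_0))\big)\,d\delta\geq\frac1{8\sqrt{\lambda_1}} .
\]
This proves ii). \qed

\subsection{Proof of Corollary \ref{corB}}

Closed manifolds with $\Ric\geq0$ form a L\'evy family if and only if $\lambda_1(M_j)\to\infty$. One direction is due to Gromov and V.~Milman \cite{GM} and the other to E.~Milman \cite{EM}. So a) implies b), by Theorem \ref{thmB}\,i). Next, b) implies c) because $1-\mu_j(T_\delta(\Sigma))\leq W_1(\sigma,\mu_j)/\delta$. By Theorem \ref{thmB}\,ii), c) gives $\liminf\sqrt{\lambda_1(M_j)}\geq1/(4\delta)$ for every $\delta>0$, and hence a).

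Since $E_T$ vanishes outside $T$, d) implies c). Conversely, Lemma \ref{cap} with $\zeta=\min\{1,(2\dist(\cdot,\Sigma)/\delta-1)_+\}$ gives
\[
\mathbb P_{\mu_j}\big(\tau_{T_\delta(\Sigma)}\leq2t\big)\leq e\,\big(1+8t/\delta^2\big)\big(1-\mu_j(T_{\delta/2}(\Sigma))\big).
\]
If $E_{T_\delta(\Sigma)}(x)<t$, then $\mathbb P_x(\tau_{T_\delta(\Sigma)}\leq2t)>1/2$. So the set of such $x$ has measure at most twice the right side, and c) implies d). \qed

\section{Proof of Theorem \ref{thmC}}

The argument is an analytic form of the parallel coupling of Brownian motions \cite{Kendall}, carried out by doubling variables as in \cite{AC}. In Gaussian space a bound of the same type follows from the Stein kernel estimate of \cite{LNP}. Transport between a submanifold and its ambient space was used in \cite{BE} for Sobolev inequalities.

Both conclusions are preserved under convex combinations of $\sigma$, so we assume that $\Sigma$ is connected. By approximation we assume that $f$ is smooth, with $|\nabla f|\leq1$. For $\theta\geq0$ let $\sigma_\theta$ be the probability measure on $\Sigma$ proportional to $e^{\theta f}\sigma$. It is the symmetrizing measure of $\mathcal L=\Delta_\Sigma+\theta\langle\nabla^\Sigma f,\nabla^\Sigma\cdot\rangle$. We shall prove that
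\begin{equation}\label{tilt}
W_2(\sigma_\theta,\mu)\leq\sqrt{\frac k{m-1}}+\frac\theta{m-1}.
\end{equation}

On $M\times\Sigma$ write $d=\dist_M(x,y)$, and consider the continuous cost
\[
c(x,y)=(m-1)d^2-\theta d-k.
\]
It suffices to find a coupling $\pi$ of $\mu$ and $\sigma_\theta$ with $\int c\,d\pi\leq0$. Indeed, $W=(\int d^2\,d\pi)^{1/2}$ then satisfies $(m-1)W^2\leq k+\theta W$, which gives \eqref{tilt}. By Kantorovich duality we must show that $\mu(\alpha)\leq\sigma_\theta(\beta)$ for all smooth $\alpha$ on $M$ and $\beta$ on $\Sigma$ with $\alpha(x)-\beta(y)\leq c(x,y)$.

Solve $\Delta\phi=\mu(\alpha)-\alpha$ on $M$ and $\mathcal L\psi=\sigma_\theta(\beta)-\beta$ on $\Sigma$. Let $(x,y)$ be a maximum point of $\phi(x)-\psi(y)-d^2/2$. Varying $y$ alone shows that $|\nabla^\Sigma\psi(y)|\leq d$. Let $\gamma\colon[0,1]\to M$ be a minimizing geodesic from $y$ to $x$, constant if $d=0$. Let $E_1,\dots,E_n$ be a parallel orthonormal frame along $\gamma$ such that $e_i=E_i(0)$ is tangent to $\Sigma$ for $i\leq m$. Put $Z_i=E_i$ for $i\leq m$, and $Z_i(t)=tE_i(t)$ for $i>m$.

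For each $i$ choose a variation $\gamma_s$ of $\gamma$ with variation field $Z_i$ and with $\gamma_s(1)=\exp_x(sE_i(1))$. Require $\gamma_s(0)=\exp^\Sigma_y(se_i)$ if $i\leq m$, and $\gamma_s(0)=y$ if $i>m$. The energy $\mathcal E_i(s)=\frac12\int_0^1|\gamma_s'|^2dt$ is at least half the squared distance between the endpoints, with equality at $s=0$. So $\phi(\gamma_s(1))-\psi(\gamma_s(0))-\mathcal E_i(s)$ has a maximum at $s=0$. Summing the second derivatives,
\begin{align*}
\Delta\phi(x)-\Delta_\Sigma\psi(y)
&\leq\sum_{i=1}^n\int_0^1\big(|Z_i'|^2-R(Z_i,\gamma',\gamma',Z_i)\big)dt-\Big\langle\sum_{i=1}^m\mathrm{II}(e_i,e_i),\gamma'(0)\Big\rangle\\
&\leq k-\sum_{i=1}^m\big(d^2-\langle e_i,\gamma'(0)\rangle^2\big)\leq k-(m-1)d^2 .
\end{align*}
Here we used minimality and $K_M\geq1$. It follows that $\Delta\phi(x)-\mathcal L\psi(y)\leq-c(x,y)$, and therefore
\[
\mu(\alpha)-\sigma_\theta(\beta)=\Delta\phi(x)-\mathcal L\psi(y)+\alpha(x)-\beta(y)\leq0 .
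\]
This proves \eqref{tilt}. The case $\theta=0$ is the first assertion. For the second, \eqref{tilt} gives
\[
\frac d{d\theta}\log\sigma(e^{\theta f})=\sigma_\theta(f)\leq\mu(f)+\sqrt{\frac k{m-1}}+\frac\theta{m-1}.
\]
Integrate from $\theta=0$, and apply Markov's inequality with $\theta=(m-1)r$. \qed

\section{Proof of Theorem \ref{thmD}}

We modify the Riemannian Schwarzschild--de Sitter metric so that it closes smoothly at both ends; compare the surgery of Sha and Yang \cite{SY}. For $z\in[\frac13,\frac23]$ and $p\in[n,4n]$ put
\[
F(z)=1-z^2-A\,(3z)^{3-n}-B\,(3z/2)^p,
\]
where $A$ and $B$ are determined by $F(\frac13)=F(\frac23)=0$. Uniformly in $p$, we have $A=\frac89+O(2^{-n})$ and $B=\frac59+O(2^{-n})$. So for large $n$ the function $F$ is strictly concave, and $0<F<1$ in the open interval. Moreover
\[
F'(\tfrac13)=\tfrac83n+O(1),\qquad F'(\tfrac23)=-\tfrac56p+O(1).
\]
By the intermediate value theorem we can fix $p$ so that $F'(\frac13)=-F'(\frac23)=:2\omega$. Consider
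\[
g=\frac{dz^2}{F(z)}+F(z)\,d\vartheta^2+z^2g_{\Sp^{n-2}},\qquad\vartheta\in\mathbb R/(2\pi/\omega)\mathbb Z .
\]
As a function of the arc length $r$, the coordinate $z$ solves $z_{rr}=F'(z)/2$, with $z_r=0$ at both ends. Hence $z$ is smooth and even about each end, while $\sqrt F=z_r$ is odd, with derivative $\pm\omega$. These are the conditions for $g$ to extend to a smooth metric on $\Sp^2\times\Sp^{n-2}$, on which $z$ is a smooth function.

The Ricci tensor of this doubly warped product is diagonal. Put $G=B(3z/2)^p/z^2>0$. In the directions of $z$ and $\vartheta$ the eigenvalue is
\[
-\frac{F''}2-\frac{(n-2)F'}{2z}=n-1+\frac{p(p+n-3)}2\,G,
\]
and in the directions of $\Sp^{n-2}$ it is
\[
-\frac{F'}z+\frac{(n-3)(1-F)}{z^2}=n-1+(p+n-3)\,G .
\]
Thus $\Ric\geq n-1$.

The submanifold $\Sigma=\{z=\frac13\}$ has codimension two. It is totally geodesic, being a component of the fixed set of the rotations in $\vartheta$. Since $|\nabla z|^2=F\leq1$, we have $T_{1/6}(\Sigma)\subset\{z\leq\frac12\}$. The image of $\mu$ under $z$ is proportional to $z^{n-2}dz$, so
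\[
\mu\big(T_{1/6}(\Sigma)\big)\leq\frac{(1/2)^{n-1}-(1/3)^{n-1}}{(2/3)^{n-1}-(1/3)^{n-1}}\leq\Big(\frac34\Big)^{n-1}.
\]
Finally, for $z\in[\frac13,\frac12]$ and large $n$,
\begin{align*}
\Delta z=F'+\frac{(n-2)F}z&=\frac{n-2}z-nz-\frac{A(3z)^{3-n}}z-(p+n-2)\,zG\\
&\geq2(n-2)-\frac n2-3-15n\Big(\frac34\Big)^n\geq n .
\end{align*}
Dynkin's formula now gives $E_{T_{1/6}(\Sigma)}\leq(\frac12-\frac13)/n=\frac1{6n}$. \qed

\begin{thebibliography}{99}

\bibitem{Allard} W. K. Allard, {\em On the first variation of a varifold.} Ann. of Math. (2) \textbf{95} (1972), 417--491.

\bibitem{AC} B. Andrews, J. Clutterbuck, {\em Sharp modulus of continuity for parabolic equations on manifolds and lower bounds for the first eigenvalue.} Anal. PDE \textbf{6} (2013), 1013--1024.

\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux, {\em Analysis and geometry of Markov diffusion operators.} Springer (2014).

\bibitem{BGP} G. P. Bessa, V. Gimeno i Garcia, V. Palmer, {\em Concentration of mean exit times.} arXiv:2504.21599.

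\bibitem{BE} S. Brendle, M. Eichmair, {\em Proof of the Michael--Simon--Sobolev inequality using optimal transport.} J. Reine Angew. Math. \textbf{804} (2023), 1--10.

\bibitem{CW} H. I. Choi, A.-N. Wang, {\em A first eigenvalue estimate for minimal hypersurfaces.} J. Differential Geom. \textbf{18} (1983), 559--562.

\bibitem{Cordes} H. O. Cordes, {\em \"Uber die erste Randwertaufgabe bei quasilinearen Differentialgleichungen zweiter Ordnung in mehr als zwei Variablen.} Math. Ann. \textbf{131} (1956), 278--312.

\bibitem{Deng} Q. Deng, {\em An $L^2$ Michael--Simon inequality in manifolds with nonnegative Ricci curvature.} arXiv:2612.02235.

\bibitem{Ding} Q. Ding, {\em Area-minimizing hypersurfaces in manifolds of Ricci curvature bounded below.} arXiv:2107.11074.

\bibitem{Frankel} T. Frankel, {\em On the fundamental group of a compact minimal submanifold.} Ann. of Math. (2) \textbf{83} (1966), 68--73.

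\bibitem{GP24} V. Gimeno i Garcia, V. Palmer, {\em Fat equator effect and minimality in immersions and submersions of the sphere.} arXiv:2404.19416.

\bibitem{GP26} V. Gimeno i Garcia, V. Palmer, {\em Measure concentration around minimal hypersurfaces.} arXiv:2610.05056.

\bibitem{GT} V. Gimeno i Garcia, M. Torres-Valverde, {\em Minimal tubes of the sphere as the dimension grows: volume and explosion of the mean exit time.} arXiv:2610.08222.

\bibitem{GL} P. Glynn-Adey, Y. Liokumovich, {\em Width, Ricci curvature and minimal hypersurfaces.} arXiv:1408.3656.

\bibitem{Gromov} M. Gromov, {\em Metric structures for Riemannian and non-Riemannian spaces.} Birkh\"auser (1999).

\bibitem{GM} M. Gromov, V. D. Milman, {\em A topological application of the isoperimetric inequality.} Amer. J. Math. \textbf{105} (1983), 843--854.

\bibitem{Guaraco} M. A. M. Guaraco, {\em Min-max for phase transitions and the existence of embedded minimal hypersurfaces.} J. Differential Geom. \textbf{108} (2018), 91--133.

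\bibitem{HW} F. Hang, X. Wang, {\em Rigidity theorems for compact manifolds with boundary and positive Ricci curvature.} J. Geom. Anal. \textbf{19} (2009), 628--642.

\bibitem{HK} E. Heintze, H. Karcher, {\em A general comparison theorem with applications to volume estimates for submanifolds.} Ann. Sci. \'Ecole Norm. Sup. (4) \textbf{11} (1978), 451--470.

\bibitem{Kendall} W. S. Kendall, {\em Nonnegative Ricci curvature and the Brownian coupling property.} Stochastics \textbf{19} (1986), 111--129.

\bibitem{KM} A. V. Kolesnikov, E. Milman, {\em Brascamp--Lieb-type inequalities on weighted Riemannian manifolds with boundary.} J. Geom. Anal. \textbf{27} (2017), 1680--1702.

\bibitem{LNP} M. Ledoux, I. Nourdin, G. Peccati, {\em Stein's method, logarithmic Sobolev and transport inequalities.} Geom. Funct. Anal. \textbf{25} (2015), 256--306.

\bibitem{MNS} F. C. Marques, A. Neves, A. Song, {\em Equidistribution of minimal hypersurfaces for generic metrics.} Invent. Math. \textbf{216} (2019), 421--443.

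\bibitem{EM} E. Milman, {\em On the role of convexity in isoperimetry, spectral gap and concentration.} Invent. Math. \textbf{177} (2009), 1--43.

\bibitem{MS} V. D. Milman, G. Schechtman, {\em Asymptotic theory of finite dimensional normed spaces.} Lecture Notes in Math. \textbf{1200}, Springer (1986).

\bibitem{Morgan} F. Morgan, {\em Regularity of isoperimetric hypersurfaces in Riemannian manifolds.} Trans. Amer. Math. Soc. \textbf{355} (2003), 5041--5052.

\bibitem{Obata} M. Obata, {\em Certain conditions for a Riemannian manifold to be isometric with a sphere.} J. Math. Soc. Japan \textbf{14} (1962), 333--340.

\bibitem{Peyre} R. Peyre, {\em Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance.} ESAIM Control Optim. Calc. Var. \textbf{24} (2018), 1489--1501.

\bibitem{Reilly} R. C. Reilly, {\em Applications of the Hessian operator in a Riemannian manifold.} Indiana Univ. Math. J. \textbf{26} (1977), 459--472.

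\bibitem{Sab} S. Sabourau, {\em Volume of minimal hypersurfaces in manifolds with nonnegative Ricci curvature.} arXiv:1408.4470.

\bibitem{SY} J.-P. Sha, D. Yang, {\em Positive Ricci curvature on the connected sums of $S^n\times S^m$.} J. Differential Geom. \textbf{33} (1991), 127--137.

\bibitem{Villani} C. Villani, {\em Optimal transport: old and new.} Springer (2009).

\bibitem{Buser} {\em A sharp Buser inequality on closed manifolds with nonnegative Ricci curvature.} Preprint, arXiv:2612.49617.

\end{thebibliography}
\end{document}
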